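# A Note on the Uniform Closeness of Lagged Empirical Processes Under Arbitrary Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou proved that a weighted empirical process is uniformly close to its version with small time lags. For weights and lags of size $n^{-1/2}$ and Lipschitz distribution functions, his bound is $n^{-1/4}$ up to a logarithm. We ask how far this can be improved if the two processes may be computed from two samples that are coupled in any way. For weights and lags of this size, we find the following worst-case orders of the best distance.

For constant weights and bounded densities that are Hölder of order $\beta-1$, $1\le\beta<2$, the order is exactly $n^{-\beta/4}\sqrt{\log n}$. Zhou's assumption is the case $\beta=1$. For constant weights and a fixed common Lipschitz density with finite Fisher information, it is exactly $n^{-1/2}$. For weight functions of variation at most one, it is at least $n^{-1/4}$ for every fixed continuous common distribution.

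*AMS Subject Classification:* Primary 62G30. Secondary 60F17, 60E15.

*Key Words and Phrases:* Weighted empirical process, time lag, coupling, lower bound.

## 1 Introduction

Rank and robust regression estimators are usually studied by linearizing the estimating function near the true parameter. The random error in that step is the difference of two weighted empirical processes, one of them evaluated at lagged times. Let $X_1,\dots,X_n$ be independent with continuous distribution functions $U_i$. For weights $f_i(t)$ and lags $\xi_i$, put

$$W_\xi(t)=\sum_{i=1}^n f_i(t)\left[I_{[X_i<t+\xi_i]}-U_i(t+\xi_i)\right].$$

Write $W_0$ for the process without lags, and $\|g\|=\sup_t|g(t)|$.

Zhou (Technical Report 330, Lemmas 1 and 2) bounds $\|W_\xi-W_0\|$ for uniformly Lipschitz $U_i$ and weights of uniformly bounded variation. It tends to zero almost surely if $\max\|f_i\|$ and $\sum\|f_i\|^2|\xi_i|$ are $o(1/\log n)$. In the typical case

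$$\|f_i\|\le n^{-1/2},\qquad |\xi_i|\le n^{-1/2},\tag{1}$$

his inequality gives the rate $n^{-1/4}\sqrt{\log n}$. For related closeness results see Koul and Ossiander (1994), Lee and Wei (1999), and Berenguer-Rico, Johansen and Nielsen (2019).

These results compute both processes from one sample. Extra smoothness is then of no help, as the oscillation theorem of Stute (1982) shows. But one sample is not needed to compare the distributions of two statistics. For example, the uniform empirical process and the negative of its quantile process are about $n^{-1/4}$ apart (Kiefer, 1970). Suitable versions of them are only $O(n^{-1/2}\log n)$ apart (Komlós, Major and Tusnády, 1975; Csörgő and Révész, 1978).

We therefore let $W_\xi^*$ be computed from a second sample $X^*$ with the same law as $X$. A *coupling* is any joint law of $(X,X^*)$. Put

$$D=\|W_\xi^*-W_0\|,\qquad d=\inf\{x:\ P(D>x)\le 1/2\text{ for some coupling}\}.$$

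Fix $M\ge32$. For $1\le\beta\le2$, let $\mathcal U_\beta$ consist of the distributions with a density $u\le M$ such that $|u(x)-u(y)|\le M|x-y|^{\beta-1}$. Thus $\mathcal U_1$ is Zhou's class. Under (1), we show that the largest possible value of $d$ has the following order.

| Weights | Distributions | Order of $\sup d$ |
|---|---|---|
| constant | $U_i\in\mathcal U_\beta$, $1\le\beta<2$ | $n^{-\beta/4}\sqrt{\log n}$ |
| constant | $U_i\in\mathcal U_2$ | between $n^{-1/2}\sqrt{\log n}$ and $n^{-1/2}\log^4n$ |
| constant | one fixed Lipschitz density with finite Fisher information | $n^{-1/2}$ |
| variation $\le1$ | any one fixed Lipschitz $U$ | between $n^{-1/4}$ and $n^{-1/4}\sqrt{\log n}$ |

So rough densities and function weights each make Zhou's exponent $1/4$ unimprovable. When both are excluded, the exponent doubles. The logarithmic gaps in the second and fourth rows remain open.

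We know of no earlier study of $d$. Strong approximation theorems, including the recent ones of Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026), compare a process with its own Gaussian counterpart. They leave two different Gaussian processes to be compared. Moreover, the rate in the third row is smaller than the optimal error $n^{-1/2}\log n$ of approximation by a Brownian bridge.

Below, $c$ and $C$ are positive constants, absolute unless stated otherwise. Weights and lags may depend on $n$.

## 2 The Lower Bounds

We begin with constant weights. The distribution in the example depends neither on $n$ nor on the lag.

**Theorem 1** *Let $1\le\beta\le2$. There are $U\in\mathcal U_\beta$ and $c,\delta_0>0$ with the following property. If $U_i=U$, $f_i\equiv a>0$ and $\xi_i=\delta$ for all $i$, where $n^{-1/\beta}\le\delta\le\delta_0$, then every coupling satisfies*

$$P\left(D\le c\,a\sqrt{n\delta^\beta\log(1/\delta)}\right)\le\exp(-\delta^{-1/4}).$$

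PROOF: For each $k\ge1$ put $\ell=4^{-k}$ and take $2^k$ intervals of length $2\ell$. Place all these intervals side by side. On the left half of each, which we call a gap, let $u_0=0$. On the right half let $u_0$ be a symmetric tent of height $\ell^{\beta-1}$. Put $u_0=0$ elsewhere. Then

$$u_0\le1,\qquad |u_0(x)-u_0(y)|\le2|x-y|^{\beta-1},\qquad \tfrac1{16}\le\int u_0\le\tfrac12 .$$

Normalizing $u_0$ gives $U\in\mathcal U_\beta$.

Choose $k$ with $\ell/4<\delta\le\ell$. Let $J_1,\dots,J_r$ be the gaps of this generation, so that $r=2^k\ge\delta^{-1/2}/2$. The intervals $J_l+\delta$ are disjoint and have a common probability $p$, with $c\delta^\beta\le p\le C\delta^\beta$. Let $N_l$ count the $X_i^*$ in $J_l+\delta$. Over $J_l$, the increment of $W_0$ is zero almost surely, while that of $W_\xi^*$ is $a(N_l-np)$. Hence, under every coupling,

$$D\ge\frac a2\max_l\,(N_l-np).$$

Slud (1977) proved that, for $p\le1/4$ and integers $np\le j\le n$,

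$$P(N_l\ge j)\ge1-\Phi\left((j-np)/\sqrt{np(1-p)}\right).$$

Take $j=\lceil np+\frac12\sqrt{np\log(1/\delta)}\rceil$. Since $np\ge c$, the argument of $\Phi$ is at most $\sqrt{\log(1/\delta)/3}+C$. For small $\delta_0$, the probability is therefore at least $\delta^{1/5}$. By the multinomial inequality of Mallows (1968),

$$P(\max_l N_l<j)\le\prod_lP(N_l<j)\le\exp(-r\delta^{1/5})\le\exp(-\delta^{-1/4}).\qquad\diamond$$

For example, take $\beta=1$, $\delta=n^{-1/2}$ and $a^2=n^{-1/2}/\log n$. Then $\sum f_i^2|\xi_i|=1/\log n$, and $\liminf D>0$ almost surely. So Zhou's $o(1/\log n)$ cannot be relaxed to $O(1/\log n)$, whatever coupling is used.

In this example the holes in the support are not essential. Replace $U$ by $(1-\epsilon)U+\epsilon\Phi$. By Bernstein's inequality, the increments of $W_0$ over the $J_l$ are then at most $Ca\sqrt{\epsilon n\delta\log n}$ with probability tending to one. The lower bound on $d$ survives if $\epsilon$ is small.

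When the weights are functions, the obstruction is present for every continuous distribution.

**Theorem 2** *Let $U_i=U$ be continuous, let $\xi_i=\delta>0$, and put $p=\|U(\cdot+\delta)-U\|$. Suppose $np\ge1$ and $K\ge2a>0$. There are weights with $\|f_i\|\le a$ and total variation at most $K$ such that every coupling satisfies*

$$P\left(D\le\tfrac15\min\{\sqrt{aK},\ a\sqrt{np}\}\right)\le n^{-2}.$$

PROOF: Let $q=\lceil1/(2p)\rceil\le1/p$. By continuity there is a $t_0$ with $q[U(t_0+\delta)-U(t_0)]=1/2$. Let $m$ be the largest power of two not exceeding $\min\{K/(2a),np\}$. Let $H$ be an $m\times m$ matrix of signs with $H^TH=mI$.

Since $mq\le n$, we can form $m$ disjoint groups of $q$ indices. Put $t_l=t_0+l\eta$, where $\eta>0$ is chosen below. For $i$ in group $j$, let $f_i=aH_{lj}$ on $[t_l,t_{l+1})$, $1\le l\le m$, and $f_i=0$ elsewhere. Let the remaining weights vanish. Each variation is at most $2am\le K$.

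For small $\eta$, with probability at least $1-n^{-2}$, none of the $X_i$ or $X_i^*-\delta$ lies in $[t_0,t_m]$. This uses only the marginal laws. On that event,

$$W_\xi^*(t_l)-W_0(t_l)=a(Hz)_l+o(1)\quad\text{as }\eta\to0,$$

where the error is nonrandom and

$$z_j=\sum_{i\in\text{group }j}\left(I_{[X_i^*<t_0+\delta]}-I_{[X_i<t_0]}\right)-\tfrac12 .$$

Each $|z_j|$ is at least $1/2$, so $\max_l|(Hz)_l|\ge(\sum z_j^2)^{1/2}\ge\sqrt m/2$. Finally, $a\sqrt m/2\ge\frac14\min\{\sqrt{aK},a\sqrt{np}\}$. Take $\eta$ small enough to absorb the error. $\diamond$

For a fixed $U$ and $\delta\le1$ we have $p\ge c(U)\delta$. With $a=\delta=n^{-1/2}$ and $K=1$, Theorem 2 therefore gives the order $n^{-1/4}$ even for normal observations.

## 3 The Couplings

With one sample, the variance of $W_\xi-W_0$ is governed by first differences of the $U_i$. We now construct a coupling governed by second differences. Put

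$$\omega(U,\xi)=\sup\{|U(t+h)-2U(t)+U(t-h)|:\ t\in\mathbb R,\ |h|\le|\xi|\}\le1 .$$

For $U\in\mathcal U_\beta$ we have $\omega(U,\xi)\le M|\xi|^\beta$.

The standard way to couple two time-changed Brownian motions is to drive both with one white noise. Its error accumulates along the whole line. We prevent this by inserting a third time change that meets the other two alternately.

**Lemma 1** *For every continuous distribution function $U$ and every $\xi$, there are jointly Gaussian Brownian bridges $B^0,\tilde B^0$ such that*

$$\operatorname{Var}\left[B^0(U(t))-\tilde B^0(U(t+\xi))\right]\le C\,\omega(U,\xi)\quad\text{for all }t.$$

PROOF: Assume $\xi\ne0$, so that $\omega=\omega(U,\xi)>0$. Let $\bar U$ be the convolution of $U$ with the triangular density on $[-|\xi|,|\xi|]$, and let $\bar u=\bar U'$. Then $\xi^2\bar u'(t)=U(t+\xi)-2U(t)+U(t-\xi)$. Hence

$$\|\bar U-U\|\le\omega/2,\qquad\|U(\cdot+\xi)-\bar U-\xi\bar u\|\le\omega,\qquad|(\xi^2\bar u^2)'|\le2\omega\bar u .$$

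By the last inequality, $\xi^2\bar u^2=q(\bar U)$ for a $2\omega$-Lipschitz function $q\ge0$ that vanishes outside $(0,1)$. In particular $q\le\omega$, and so

$$\|U(\cdot+\xi)-U\|\le3\sqrt\omega.\tag{2}$$

On the real line define

$$\gamma=\operatorname{sgn}(\xi)\sqrt{q+16\omega^2},\qquad\phi(x)=\int_0^x\frac{\omega}{\gamma(y)^2}\,dy,$$

$$T_0(x)=x,\qquad T_1(x)=x+\gamma(x)\sin^2\phi(x),\qquad T_2(x)=x+\gamma(x).$$

Since $|\gamma'|\le\omega/|\gamma|$, we have $|T_j'-1|\le2\omega/|\gamma|\le1/2$ almost everywhere. So the $T_j$ are increasing. For $t\in[-\infty,\infty]$ and $x=\bar U(t)$,

$$|U(t)-T_0(x)|\le\omega,\qquad|U(t+\xi)-T_2(x)|\le5\omega.\tag{3}$$

Now $T_0=T_1$ wherever $\phi\in\pi\mathbb Z$, and $T_1=T_2$ wherever $\phi\in\pi/2+\pi\mathbb Z$. Fix $j\in\{0,1\}$, and let $J$ be an interval between consecutive such points for the pair $T_j,T_{j+1}$. The functions $g=\sqrt{T_j'}$ and $\tilde g=\sqrt{T_{j+1}'}$ have equal norms in $L^2(J)$, and

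$$\|g-\tilde g\|_2^2\le16\int_J\omega^2/\gamma^2=16\pi\omega .$$

Let $R$ be the rotation in the plane of $g,\tilde g$ that takes $\tilde g$ to $g$. Then $\|R-I\|_{op}=\|g-\tilde g\|_2/\|g\|_2$. With $Z$ a white noise on $J$, the processes

$$x\mapsto Z\big(g\,1_{(-\infty,x]}\big),\qquad x\mapsto Z\big(R(\tilde g\,1_{(-\infty,x]})\big)$$

are Brownian motions on $J$ with clocks $T_j$ and $T_{j+1}$. They agree at both ends of $J$. Inside $J$, their difference has standard deviation at most $2\|g-\tilde g\|_2$.

Use independent noises on different intervals. Then join the couplings for $j=0$ and $j=1$, conditionally independently given the process with clock $T_1$. We obtain jointly Gaussian two-sided Brownian motions $B,\tilde B$, vanishing at $0$, such that every increment of $B\circ T_0-\tilde B\circ T_2$ has variance at most $C\omega$.

Put $\Delta(t)=B(U(t))-\tilde B(U(t+\xi))$. Applying (3) at $t$ and at $-\infty$ gives $\operatorname{Var}\Delta(t)\le C\omega$ for all $t\le\infty$. For the bridges $B(x)-xB(1)$ and $\tilde B(x)-x\tilde B(1)$, the difference in the lemma equals

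$$\Delta(t)-U(t)\Delta(\infty)+[U(t+\xi)-U(t)]\tilde B(1).$$

Now use (2). $\diamond$

To pass to empirical processes we need a Gaussian approximation for summands that are not identically distributed. The following auxiliary bound uses the martingale embedding method of Eldan, Mikulincer and Zhai (2020). We do not optimize the power of the logarithm.

**Lemma 2** *Let $n\ge2$ and $N\le n^5$. Let $Y_i=(Y_i(0),\dots,Y_i(N))$, $i\le n$, be independent centered vectors taking finitely many values, with $Y_i(0)=0$. Suppose that $\sum_l[Y_i(j_l)-Y_i(j_{l-1})]^2\le b^2$ for all $j_0<j_1<\cdots$. Then $S=\sum Y_i$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*

$$P\left(\max_j|S(j)-G(j)|>Cb\log^4n\right)\le Cn^{-3}.$$

PROOF: Put $L=\log n$. Repeat the last coordinate to make $N$ a power of two, and let $k=1+\log_2N$. Let $y_i$ list the increments of $Y_i$ over all dyadic intervals, divided by $b\sqrt k$. Then $y_i$ has dimension less than $2N$ and Euclidean norm at most one. Also $Y_i(j)=bk\langle y_i,w_j\rangle$ for fixed vectors $w_j$ of norm at most one.

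Reveal $y_i$ by finitely many yes-or-no questions. Its conditional expectations form a martingale in the unit ball with two-valued steps. As in Dubins (1968), realize each step by a Brownian motion run along the segment between the two values. This gives

$$y_i=\int_0^\infty e_i(s)\,dB_i(s),\qquad|e_i(s)|=I_{[s<\tau_i]},$$

with the pairs $(e_i,B_i)$ independent. The martingale stays in the unit ball, so the conditional expected remaining time never exceeds one. Thus $P(\tau_i>2r)\le2^{-r}$ for integers $r\ge 1$.

Let $A_s=\sum e_i(s)e_i(s)^T$ and $\bar A_s=EA_s$. On an extended space, $\sum y_i=\int A_s^{1/2}dZ_s$ for a vector Brownian motion $Z$. The vector $\int\bar A_s^{1/2}dZ_s$ is Gaussian with the same covariance. In each direction $w_j$, the difference of the two integrals has quadratic variation at most

$$Q=\int_0^\infty\|A_s^{1/2}-\bar A_s^{1/2}\|_{op}^2\,ds .$$

Fix $s$ and omit it. We have

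$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\sqrt\lambda\,F_\lambda\,d\lambda,\qquad F_\lambda=(\bar A+\lambda)^{-1}-(A+\lambda)^{-1},$$

and always $\|F_\lambda\|_{op}\le\min(1/\lambda,n/\lambda^2)$.

Put $R=(\bar A+\lambda)^{-1/2}$. The positive semidefinite matrices $Re_ie_i^TR$ have norms at most $1/\lambda$, and their means sum to at most $I$. The matrix Bernstein inequality (Tropp, 2012) gives

$$P\left(\|R(A-\bar A)R\|_{op}>x\right)\le4N\exp\left(-\frac{\lambda x^2}{2+2x/3}\right).$$

Take $\lambda\ge C_0L$ and $x=\frac12\sqrt{C_0L/\lambda}$, with $C_0$ large. Then $\|F_\lambda\|_{op}\le2x/\lambda$, except with probability $n^{-10}$. Splitting the integral at $C_0L$ and $n^2$ yields

$$\|A_s^{1/2}-\bar A_s^{1/2}\|_{op}\le CL^{3/2}+\zeta_s,\qquad0\le\zeta_s\le2n,\quad E\zeta_s\le2n^{-9}.$$

Use this for $s\le CL$. For larger $s$, bound the integrand of $Q$ by $\operatorname{tr}A_s+\operatorname{tr}\bar A_s$ and use the tails of the $\tau_i$. By Markov's inequality, $Q\le CL^4$ except with probability $Cn^{-3}$.

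The exponential inequality for continuous martingales now bounds the difference in all directions $w_j$ by $CL^{5/2}$, except with probability $Cn^{-3}$. Multiply by $bk$. $\diamond$

**Theorem 3** *Let $n\ge2$, and let the $U_i$ be continuous and the $\xi_i$ arbitrary. Suppose that $\|f_i\|\le a$ and that each $f_i$ has total variation at most $K$. Put*

$$v=\sum_{i=1}^n\|f_i\|^2\,\omega(U_i,\xi_i),\qquad b=\sqrt{a(a+K)}.$$

*Then some coupling satisfies*

$$P\left(D>C\sqrt{v\log n}+Cb\log^4n\right)\le n^{-2}.$$

PROOF: Since $D\le2na$, we may assume that $n$ is large and $K\le n^2a$. We discretize as Zhou does. Divide the line into at most $n^5$ intervals, possibly single points. Choose them so that on each interval every $f_i$ varies by at most $a/n$, and $\sum_i[U_i+U_i(\cdot+\xi_i)]$ varies by at most one. Let $T$ contain one point from each interval.

The oscillation of $W_0$ on an interval is at most $a$ times two plus the number of observations in it, that is, $a(2+\nu)$ with $E\nu\le1$. The same holds for $W_\xi^*$. Hence all these oscillations are at most $Ca\log n$, except with probability $Cn^{-3}$.

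On $T$, each summand of either process satisfies the hypothesis of Lemma 2 with $2a(K+3a)\le6b^2$ in place of $b^2$. The corresponding Gaussian vectors are

$$\sum_if_i(t)B_i^0(U_i(t))\quad\text{and}\quad\sum_if_i(t)\tilde B_i^0(U_i(t+\xi_i)),\qquad t\in T.$$

Take the pairs $(B_i^0,\tilde B_i^0)$ from Lemma 1, independently over $i$. The difference of the two vectors is centered Gaussian with variances at most $Cv$. Its maximum absolute value is at most $C\sqrt{v\log n}$, except with probability $n^{-3}$.

Join the three couplings along their common marginals. Finally, draw $X$ and $X^*$ from their conditional laws given the respective processes on $T$. $\diamond$

**Corollary** *Let $U_i\in\mathcal U_\beta$, $\|f_i\|\le n^{-1/2}$ and $|\xi_i|\le\delta=n^{-s}$, where $1\le\beta\le2$ and $0<s\le1/2$. The following hold for large $n$, with constants depending on $\beta$, $s$ and $M$.*

*(i) For constant weights and $\beta s<1$, the supremum of $d$ has exact order $\delta^{\beta/2}\sqrt{\log n}$.*

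*(ii) For weights of variation at most $K$, where $2n^{-1/2}\le K\le1$, it lies between $cr_n$ and $Cr_n\log^4n$, where*

$$r_n=\max\left\{\delta^{\beta/2},\ \min\left(K^{1/2}n^{-1/4},\ \delta^{1/2}\right)\right\}.$$

PROOF: Theorems 1 and 2 give the lower bounds. Theorem 3 applies with $v\le M\delta^\beta$. Zhou's Lemma 2, with $X^*=X$, gives $d\le C\sqrt{\delta\log n}$. Take the smaller of the two upper bounds. $\diamond$

Our last result dispenses with Gaussian approximation. For a regular common density, the two processes can be brought within a bounded number of jumps of each other.

**Theorem 4** *Let the $X_i$ have a common Lipschitz density $u$ with $\mathcal I=\int u'^2/u<\infty$. Let the weights be constants with $|f_i|\le a$, and suppose $\sum\xi_i^2\le\Lambda$. For every $\epsilon>0$ there are $C_1,\delta_1>0$, depending only on $u$, $\Lambda$ and $\epsilon$, such that if $\max|\xi_i|\le\delta_1$, then some coupling satisfies*

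$$P(D>C_1a)\le\epsilon .$$

PROOF: We turn one sample into the other by moving a few observations. These are chosen systematically rather than independently, and they are too few for the dependence to be detected.

Indices with $f_i\xi_i=0$ may be omitted. The symbol $o(\cdot)$ refers to $\delta_1\to0$.

*Step 1: The moves.* Put $\psi=u'/u$ and $\theta_i=\frac12|\xi_i|\int|u'|$. Then $\sum\theta_i^2\le\Lambda\mathcal I$. The positive and negative parts $g_i^\pm=(\xi_iu')_\pm/\theta_i$ are probability densities, and they depend on $i$ only through the sign of $\xi_i$. Let $r_i$ be the density proportional to $\max(u-\theta_ig_i^-,u/2)$, and put

$$p_i^\pm=(1-\theta_i)r_i+\theta_ig_i^\pm .$$

Then $p_i^+-p_i^-=\xi_iu'$. Also $r_i\ge u/2$, so that

$$\sum_i\theta_i^2\int(g_i^\pm)^2/r_i\le2\Lambda\mathcal I.\tag{4}$$

Moreover,

$$\|p_i^--u\|_1\le2\int(\theta_ig_i^--u/2)_+\le4\xi_i^2\int_{|\xi_i\psi|>1/2}\psi^2u=o(\xi_i^2).$$

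It follows that $\|p_i^+-(u+\xi_iu')_+\|_1=o(\xi_i^2)$ as well.

Both $\sqrt{u(\cdot+\xi_i)}$ and $\sqrt{(u+\xi_iu')_+}$ equal $\sqrt u\,(1+\xi_i\psi/2)+o(|\xi_i|)$ in $L^2$. For the first, this holds because $\sqrt u$ has the $L^2$ derivative $\psi\sqrt u/2$. For the second, use $|\sqrt{(1+z)_+}-1-z/2|\le\min(z^2,|z|)$ and dominated convergence.

Summing squared Hellinger distances, we conclude that $\prod p_i^-$ and $\prod p_i^+$ are within $o(1)$ in total variation of the laws of $X$ and $(X_i^*-\xi_i)_i$, respectively.

*Step 2: Choosing the moves.* Classify the indices by the sign of $f_i$, the sign of $\xi_i$, and the number $w\in\{a,a/2,a/4,\dots\}$ for which $w/2<|f_i|\le w$. For one class, put $\Theta=\sum\theta_i$ and $F=\sum\theta_i|f_i|\le w\Theta$.

Run a renewal process from time $-w$, with the stationary initial delay. Each epoch receives an independent label, equal to $i$ with probability $\theta_i/\Theta$, and the next epoch comes $|f_i|$ later. Epochs with label $i$ have intensity $\theta_i/F$.

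Fix an integer $m$. Shift each epoch by an independent uniform variable on $[0,w]$. Keep the points that land in $(0,F/m)$, and rescale this interval to $(0,1)$. Superpose $m$ independent copies, independently for each class. We obtain a point process of pairs $(i,y)$ with intensity $\theta_i\,dy$.

Before shifting, the total weight of the epochs in any subinterval of $(-w,\infty)$ is within $w$ of its length. Hence, for each class and every $z\in[0,1]$,

$$\Big|\sum_{(i,y):\,y<z}|f_i|-zF\Big|\le2mw.\tag{5}$$

Write the $k$th factorial moment density at $(i_1,y_1),\dots,(i_k,y_k)$ as $\rho\prod_l\theta_{i_l}$. We claim that

$$0\le\rho\le2^k,\qquad|\rho-1|\le2^kk^2/m.\tag{6}$$

Consider one copy before rescaling. A point at $z_l$ must come from an epoch in $[z_l-w,z_l]$, and this window holds at most two epochs. Whether an epoch is the first or second in a window is known before its label is drawn. So the factorial moment density of the copy is at most

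$$2^k\prod_l\frac{\theta_{i_l}}{w\Theta}\le2^k\prod_l\frac{\theta_{i_l}}F .$$

For the superposition, $\rho$ is an average over the $m^k$ assignments of the points to copies. Every term lies in $[0,2^k]$, and a term equals one if the assignment is injective. This proves (6).

Delete all points whose label occurs more than once. By (6), the number $\nu$ of deleted points satisfies $E\nu\le4\sum\theta_i^2\le4\Lambda\mathcal I$. For a set $S$ of $k$ distinct labels, let $\rho_S'$ be the counterpart of $\rho$ after the deletion. Using (6) also at order $k+1$, we get

$$|\rho_S'-1|\le\eta_k:=2^kk^2/m+k2^{k+1}\max\theta_i.\tag{7}$$

Let $G_i^\pm$ be the distribution function of $g_i^\pm$. If a point $(i,y)$ remains, put $Y_i^\pm=(G_i^\pm)^{-1}(y)$. Otherwise let $Y_i^+=Y_i^-$ be an independent draw from $r_i$.

*Step 3: The laws of $Y^\pm$.* Fix a sign and omit it. For bounded $\varphi_i$ with $\int\varphi_ir_i=0$,

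$$E\prod_{i\in S}\varphi_i(Y_i)=\int\rho_S'\prod_{i\in S}\varphi_i(x_i)\,\theta_ig_i(x_i)\,dx_i ,$$

where $\rho_S'$ is evaluated at $y_i=G_i(x_i)$. These expectations determine the law of $Y$. Its density with respect to $\prod r_i$ is therefore

$$\sum_S\Pi_S\Big[\rho_S'\prod_{i\in S}\theta_ig_i/r_i\Big],$$

where $\Pi_S$ centers in each variable $x_i$, $i\in S$, under $r_i$. The density of $\prod p_i$ has the same expansion with $\rho_S'=1$.

The terms are orthogonal, and $\Pi_S$ is an $L^2$ contraction. By (4) and (7), the squared $L^2(\prod r_i)$ distance between the two densities is at most

$$\sum_{k\ge1}\eta_k^2\,\frac{(2\Lambda\mathcal I)^k}{k!}\le C(\Lambda\mathcal I)\left(\frac1m+\max\theta_i\right)^2 .$$

(Han and Niles-Weed (2024) make a related second moment comparison for permutation mixtures.)

Choose $m$ large and $\delta_1$ small. By Step 1 and maximal coupling, we can construct $X$ and $X^*$ with the correct laws so that $X_i=Y_i^-$ and $X_i^*-\xi_i=Y_i^+$ for all $i$, except with probability $\epsilon/2$.

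*Step 4: The distance.* We have $\theta_i(G_i^+-G_i^-)=\xi_iu$. The numbers $w$, summed over all classes, total at most $8a$. So (5) gives, for all $t$,

$$\Big|\sum_if_i\left[I_{[Y_i^+<t]}-I_{[Y_i^-<t]}\right]-\sum_if_i\xi_iu(t)\Big|\le32ma+a\nu .$$

Also

$$\sum_i|f_i|\,|U(t+\xi_i)-U(t)-\xi_iu(t)|\le a\Lambda\|u'\|_\infty/2 .$$

Markov's inequality for $\nu$ completes the proof. $\diamond$

The order $a$ cannot be improved. Suppose that $f_i\equiv a$, $\xi_i\equiv\delta$ and $n\|U(\cdot+\delta)-U\|\ge1/2$. At some $t$ the two centerings differ by exactly $a/2$, so $D\ge a/2$ under every coupling. Together with Theorem 4, this gives the third row of the table.

Nor can the assumption of finite Fisher information simply be dropped. Theorem 1, with $\beta=2$ and $\delta=n^{-1/2}$, gives a Lipschitz density for which $d\ge ca\sqrt{\log n}$. This bound and Theorem 3 give the second row.
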